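\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}

\title{Approximate Bayesian Computation with Statistical Distances for Singular Model Selection: Bayes Factors and Their Simulation Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summary statistics can distort the Bayes factors produced by approximate Bayesian computation (ABC). Statistical distances between empirical distributions avoid summaries, but their existing model selection theory requires rival models to be separated from the truth. This paper treats overlapping models, which may be singular and non-identifiable. The data are i.i.d., and the distance is induced by a norm in which the empirical measure satisfies a central limit theorem and uniform moment bounds. Examples are the univariate 1-Wasserstein distance under moment conditions, maximum mean discrepancies with bounded continuous characteristic kernels, and Cram\'er--von Mises distances with a fixed weight. For analytic models that contain the true distribution, we prove that the ratio of the ABC Bayes factor at tolerance $r/\sqrt n$ to the exact Bayes factor tends to one as $n\to\infty$ and then $r\to0$. If two such models have different learning coefficients, rejection ABC with a deterministic tolerance can attain vanishing relative error if and only if the number of simulations grows faster than $n^{\lambda}(\log n)^{1-m}$. Here $\lambda$ is the larger learning coefficient and $m$ is its multiplicity. In a normal contamination model, any budget growing faster than $\sqrt n$ suffices, whereas no method based on a fixed finite set of sample moments succeeds at any budget. The main tool is a dimension-free inequality for Gaussian measures of balls with random centres.
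\end{abstract}

\section{Introduction}

Many model selection problems compare a model with a larger one that contains it. One asks whether an effect is zero, whether a mixture needs another component, or whether a sample is contaminated. When the smaller model is true, both models fit, and the larger one is often singular: its parameters are not identified and its Fisher information degenerates. The Bayes factor remains a valid measure of evidence, but Laplace approximations to it fail \citep{watanabe,drton}.

When likelihoods cannot be evaluated, approximate Bayesian computation (ABC) estimates Bayes factors by counting accepted simulations from each model \citep{grelaud}. \citet{robert} showed that, with summary statistics, the result can differ arbitrarily from the exact Bayes factor. \citet{marin} characterised summaries that select the right model asymptotically, which is weaker than recovering the strength of the evidence. The exact posterior model probabilities are sufficient for model choice \citep{prangle}, but they are the quantities one is trying to compute.

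Full data ABC replaces summaries by a distance between empirical distributions \citep{park,bernton,frazier}. \citet{grazian} studied this approach for model selection. That paper reports that it can match ABC with sufficient statistics in simulations, and gives a consistency theorem for the case where every rival model lies at a positive Wasserstein distance from the truth. It identifies overlapping models as a poorly understood case. Indeed, the separation assumption fails under the null hypothesis of every nested comparison.

The other closely related results concern parameters. \citet{legramanti} prove concentration bounds for integral probability semimetrics, and \citet{nguyen} obtains minimax contraction rates for ABC in nonparametric problems. \citet{frazier} derives a normal limit in identifiable smooth models under a local limit assumption. For finite-dimensional summaries in regular models, the role of tolerances below $n^{-1/2}$ is known from \citet{fmrr} and \citet{li}. None of these results gives the relative accuracy of a full data ABC Bayes factor as $n$ grows.

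We show that, for i.i.d.\ data and norm-induced distances obeying a central limit theorem and moment bounds, full data ABC recovers the Bayes factor between models that overlap at the truth. The tolerance is $r/\sqrt n$, with $n\to\infty$ followed by $r\to0$. The models need only a compactness condition on their scores and a doubling condition on their priors. Both conditions hold for analytic models, however singular. When the learning coefficients of two such models differ, we find the necessary and sufficient simulation budget for rejection ABC with a deterministic tolerance. It is governed by the learning coefficient, which can be much smaller than half the number of parameters. We also give a model in which a fixed finite set of sample moments cannot achieve the same accuracy at any cost.

The main difficulty is that ABC averages the likelihood ratio over a small ball in an infinite-dimensional space. The Lebesgue differentiation theorem can fail there, even for Gaussian measures on a Hilbert space \citep{preiss}. It holds under strong spectral conditions \citep{tiser}, and its failure is a known obstacle for nearest-neighbour methods \citep{cerou}. We prove that Gaussian likelihood ratios can be differentiated in mean for every norm, with an explicit error bound. The proof uses the log-concavity theorem of \citet{prekopa}. The description of singular models by normalised scores follows \citet{gassiat} and \citet{liushao}, and the theory of learning coefficients is due to \citet{watanabe}.

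Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} describes the distances and states the main results. Section~\ref{sec:examples} gives examples and the comparison with summary statistics, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation and Setting}

The observations $\bm y=(y_1,\dots,y_n)$ are i.i.d.\ from a distribution $P_0$ on a Polish space $\mathcal Y$, and $P_0$ is not a point mass. The candidate models $M_1,\dots,M_K$ have prior probabilities $\pi(M_k)>0$ and parameter priors $\pi_k$ on $\Theta_k$. We write $t=(k,\bm\theta_k)$ for a model--parameter pair and $P_t$ for the law of one observation. The laws $P_t$ and $P_0$ have jointly measurable densities $p_t$ and $p_0$ with respect to a $\sigma$-finite measure $\nu$. Set
\[
L_t=L_t(\bm y)=\prod_{i=1}^n\frac{p_t(y_i)}{p_0(y_i)},\qquad
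\bar L_k=\int L_t\,\pi_k(dt),\qquad B_{jk}=\frac{\bar L_j}{\bar L_k}.
\]
Thus $B_{jk}$ is the exact Bayes factor. We denote by $L^2_0$ the mean-zero functions in $L^2(P_0)$, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

\subsection{Approximate Bayesian Computation}

Let $\hat\mu_{\bm y}$ and $\hat\mu_{\bm z}$ be the empirical measures of the data and of a simulated sample $\bm z$ of size $n$, and let $\D$ be a discrepancy. We write the tolerance as $\varepsilon=r/\sqrt n$. The acceptance probabilities given $\bm y$ are
\[
a_t(r)=P_t^n\{\bm z:\D(\hat\mu_{\bm y},\hat\mu_{\bm z})\le r/\sqrt n\},\qquad
\bar a_k(r)=\int a_t(r)\,\pi_k(dt),
\]
and $a_0(r)$ is defined in the same way from $P_0$. The ABC posterior uses $a_t(r)$ in place of the likelihood. The ABC Bayes factor is $B^r_{jk}=\bar a_j(r)/\bar a_k(r)$.

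\section{Approximate Bayesian Computation for Overlapping Models}\label{sec:main}

\subsection{ABC-MC with Statistical Distances}

Algorithm~\ref{alg} is the ABC model choice (ABC-MC) sampler studied by \citet{grazian}, written with a fixed number $N$ of simulations.

\begin{algorithm}[h]
\caption{Discrepancy-based ABC-MC with budget $N$}\label{alg}
\begin{algorithmic}[1]
\State Set $N_1=\dots=N_K=0$.
\For{$i=1,\dots,N$}
\State Draw $k$ with probability $\pi(M_k)$, then $t\sim\pi_k$, then $\bm z\sim P_t^n$.
\State If $\D(\hat\mu_{\bm y},\hat\mu_{\bm z})\le\varepsilon$, add one to $N_k$.
\EndFor
\State Return $\hat B_{jk}=\{N_j/\pi(M_j)\}/\{N_k/\pi(M_k)\}$, with $\hat B_{jk}=0$ if $N_k=0$.
\end{algorithmic}
\end{algorithm}

We consider distances of the form
\begin{equation}\label{eq:D}
\D(\mu,\mu')=\Big\|\int\Psi\,d\mu-\int\Psi\,d\mu'\Big\|,
\end{equation}
where $\Psi$ is a measurable map from $\mathcal Y$ to a separable Banach space $E$. There are three standard examples.
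\begin{itemize}
\item The 1-Wasserstein distance on $\R$ has $E=L^1(\R)$ and $\Psi(x)=\ind\{x\le\cdot\}-\ind\{0\le\cdot\}$.
\item The maximum mean discrepancy (MMD) has $E$ a reproducing kernel Hilbert space and $\Psi$ its feature map. We take the kernel to be bounded, continuous and characteristic. The data may have any dimension.
\item The Cram\'er--von Mises (CvM) distance on $\R$ has $E=L^2(Q)$ and $\Psi(x)=\ind\{x\le\cdot\}$. We take the weight $Q$ to be a fixed probability measure with full support. The rank version, whose weight is random, is not treated.
\end{itemize}

\subsection{Theoretical Results}

Define
\[
\Delta(t)=\D(P_t,P_0),\qquad V_k(\delta)=\pi_k\{t:\Delta(t)\le\delta\},\qquad v_{k,n}=V_k(n^{-1/2}).
\]
We call $M_k$ \emph{compatible} if $V_k(\delta)>0$ for all $\delta>0$, and \emph{separated} otherwise.

\begin{theorem}[Recovery of Bayes Factors]\label{th:main}
Let $\D$ have the form \eqref{eq:D}. Assume:
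\begin{enumerate}
\item[(A1)] (Distance): $\D$ distinguishes probability measures under which $\|\Psi\|$ is integrable. Under $P_0$, $\Psi$ satisfies the central limit theorem in $E$. For every $p\ge1$, the $p$-th moment of $\sqrt n\,\D(\hat\mu_{\bm z},P)$ under $\bm z\sim P^n$ is bounded uniformly over $n$ and $P\in\{P_0\}\cup\{P_t\}$.
\item[(A2)] (Compact Scores): There are a compact set $\Sc\subset L^2_0$ and a finite function $\zeta$, with $\zeta(\delta)\to0$ as $\delta\to0$, such that for all $t$
\[
\min_{s\in\Sc}\big\|\sqrt{p_t}-\{1+\tfrac12\Delta(t)s\}\sqrt{p_0}\big\|_{L^2(\nu)}\le\Delta(t)\,\zeta(\Delta(t)).
\]
\item[(A3)] (Prior Doubling): For some $\kappa>0$, every compatible model has $V_k(2\delta)\le2^\kappa V_k(\delta)$ for all $\delta>0$.
\end{enumerate}
Let $M_j$ and $M_k$ be compatible. Then:
\begin{enumerate}
\item[(i)] $\bar L_k/v_{k,n}$ and its reciprocal are bounded in probability.
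\item[(ii)] For every $\eta>0$,
\begin{equation}\label{eq:main}
\lim_{r\downarrow0}\limsup_{n\to\infty}\Prob\big(|B^r_{jk}/B_{jk}-1|>\eta\big)=0.
\end{equation}
In the same sense, the total variation distance between the ABC posterior and the exact posterior tends to zero, both within $M_k$ and jointly over all models and parameters.
\item[(iii)] If $N\min(v_{j,n},v_{k,n})\to\infty$, then \eqref{eq:main} also holds for the output $\hat B_{jk}$ of Algorithm~\ref{alg}. In particular, $\hat B_{jk}/B_{jk}\to1$ in probability for some deterministic sequence $\varepsilon_n=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B and uses the Gaussian inequalities of Appendix A. Statement \eqref{eq:main} controls relative error. It therefore identifies the random factor in a Bayes factor that tends to zero or infinity, as well as its rate.

Assumption (A1) always holds for the MMD and CvM distances above, because $\Psi$ is bounded and Hilbert-valued. For the Wasserstein distance it holds if the absolute central moments of each order are bounded over $\{P_0\}\cup\{P_t\}$. To see this, let $F$ be a distribution function in this family and let $p\ge2$. The Minkowski and Marcinkiewicz--Zygmund inequalities bound the $L^p$ norm of $\sqrt n\,\D$ by $C_p\int\{F(1-F)\}^{1/p}$. The central limit theorem is given by \citet{delbarrio}.

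Assumption (A2) says that the directions from which the models approach $P_0$ lie in a compact set. They may span an infinite-dimensional space. Assumption (A3) limits how quickly prior mass vanishes near $P_0$. Neither assumption requires identifiability.

We call $M_k$ \emph{analytic} if the following three conditions hold.
\begin{itemize}
\item $\Theta_k\subset\R^{d_k}$ is compact, is defined by finitely many real-analytic inequalities, and is the closure of its interior.
\item $\pi_k$ has a density bounded away from zero and infinity on $\Theta_k$.
\item $P_{\bm\theta}\ll P_0$, and $\bm\theta\mapsto p_{\bm\theta}/p_0$ extends to an $L^2(P_0)$-valued real-analytic map on a neighbourhood of $\Theta_k$.
\end{itemize}
The point null $\{P_0\}$ is included, with $d_k=0$.

\begin{theorem}[Analytic Models]\label{th:analytic}
Assume (A1), and let all the models be analytic. Then (A2) and (A3) hold. A model $M_k$ is compatible exactly when it contains $P_0$, and in that case
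\begin{equation}\label{eq:volume}
V_k(\delta)\asymp\delta^{2\lambda_k}\{\log(1/\delta)\}^{m_k-1}\qquad(\delta\to0)
\end{equation}
for a rational $\lambda_k\ge0$ and an integer $m_k\ge1$ that do not depend on $\D$.
\end{theorem}

By Theorem~\ref{th:main}(i), $\bar L_k$ is then of order $n^{-\lambda_k}(\log n)^{m_k-1}$. So $\lambda_k$ is the learning coefficient, or real log canonical threshold, of \citet{watanabe}, and $m_k$ is its multiplicity. The same pair determines the cost of ABC.

\begin{theorem}[Simulation Cost]\label{th:cost}
Assume (A1)--(A3). Let $M_1$ and $M_2$ satisfy \eqref{eq:volume} with $\lambda_2>\lambda_1$, and let $N=N(n)$. There is a deterministic tolerance sequence for which $\hat B_{21}/B_{21}\to1$ in probability if and only if
\[
\frac{N}{n^{\lambda_2}(\log n)^{1-m_2}}\longrightarrow\infty.
\]
\end{theorem}

Theorems~\ref{th:analytic} and~\ref{th:cost} are proved in Appendix C. For analytic models, all distances satisfying (A1) thus have the same threshold. The choice of distance affects the accuracy at a given $r$. Lemma~\ref{lem:gauss}(b) bounds the limiting error in terms of how well the test functions of $\D$ approximate the scores.

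In applications the tolerance is usually a percentile of the simulated distances \citep{biau,grazian}. It then depends on the data, and a bound that is uniform in $r$ is needed.

\begin{theorem}[Percentile Tolerances]\label{th:percentile}
Assume (A1)--(A3) and one of the following:
\begin{enumerate}
\item[(H)] $E$ is a Hilbert space.
\item[(L)] $\Psi$ is bounded, all densities are positive, and there is a constant $C$ such that
$|\log L_t(\bm y)-\log L_t(\bm z)|\le Cn\,\Delta(t)\,\D(\hat\mu_{\bm y},\hat\mu_{\bm z})$ for all $n,t,\bm y,\bm z$.
\end{enumerate}
Let $M_j$ and $M_k$ be compatible, with $N\min(v_{j,n},v_{k,n})\to\infty$, and put $v_n^*=\max_iv_{i,n}$. Take as tolerance the $\lceil qv_n^*N\rceil$-th smallest simulated distance. Then, for every $\eta>0$,
\[
\lim_{q\downarrow0}\limsup_{n\to\infty}\Prob\big(|\hat B_{jk}/B_{jk}-1|>\eta\big)=0.
\]
Under (L), moreover, $\sup_{0<r\le r_n}|B^r_{jk}/B_{jk}-1|=O_{\Prob}(r_n)$ for every sequence $r_n\to0$.
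\end{theorem}

The proof is in Appendix D. Condition (H) covers the MMD and CvM distances. Condition (L) covers the Wasserstein distance for analytic models on $[0,1]$, provided that $\log p_0\in C^1[0,1]$ and $\bm\theta\mapsto\log p_{\bm\theta}$ is analytic with values in $C^1[0,1]$.

For a point null, one guarantee holds even when $r$ is not small. An exact Bayes factor exceeds $1/\alpha$ against a true point null with probability at most $\alpha$ \citep{royall}. Asymptotically, ABC preserves this bound.

\begin{theorem}[Probability of Misleading Evidence]\label{th:misleading}
Assume (A1) and (A2), and let $M_1=\{P_0\}$. For all $r_0>0$ and $0<\alpha<1$,
\[
\limsup_{n\to\infty}\ \sup_{\pi_2}\ \sup_{r\ge r_0}\ \Prob(B_{21}^r\ge1/\alpha)\le\alpha,
\]
where $\pi_2$ ranges over all priors on $\Theta_2$.
\end{theorem}

The proof is in Appendix E. The supremum includes priors concentrated at distance $n^{-1/2}$ from $P_0$, for which consistency results give no information.

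\section{Examples}\label{sec:examples}

Throughout this section $\D$ is assumed to satisfy (A1).

\subsection{Regular Nested Models}

Suppose that $M_k$ is differentiable in quadratic mean at an interior true value $\bm\theta_0$, with nonsingular information. Suppose also that its prior density is continuous and positive at $\bm\theta_0$, and that $\Delta(\bm\theta)\to0$ forces $\bm\theta\to\bm\theta_0$. Then $\int\Psi\,dP_{\bm\theta}$ is differentiable at $\bm\theta_0$ \citep[Theorem 3.10.12]{vw}, and its derivative is injective by (A1). Hence $\Delta(\bm\theta)\asymp\|\bm\theta-\bm\theta_0\|$ locally. Assumptions (A2) and (A3) hold for this model, with $\lambda_k=d_k/2$ and $m_k=1$.

For the normal mean test of \citet{grazian} with the Wasserstein distance, the Bayes factor under the null can therefore be recovered exactly when $N/\sqrt n\to\infty$.

\subsection{The Number of Mixture Components}

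Let $M_k$ be the mixture of $k$ normal laws with unit variance, with uniform priors on the weights and on means in a compact interval. Let $P_0$ be one such mixture, and let $\phi$ be the standard normal density. The map $\mu\mapsto\phi(\cdot-\mu)/p_0$ is entire with values in $L^2(P_0)$, so all these models are analytic. Theorem~\ref{th:main} applies to any two of them that have enough components.

If $P_0$ is a single normal law with mean inside the interval, then $\lambda_1=1/2$, $\lambda_2=3/4$ and $m_2=1$; see \citet{drton}. Comparing one component with two thus needs $N/n^{3/4}\to\infty$. A regular model with the same three parameters would need $N/n^{3/2}\to\infty$.

\subsection{Contamination and the Limits of Summary Statistics}

Let $P_0=N(0,1)$, and compare
\begin{equation}\label{eq:contam}
M_1:\ N(0,1),\qquad M_2:\ (1-w)N(0,1)+wN(\mu,1),
\end{equation}
with independent priors $w\sim U(0,1)$ and $\mu\sim U(1,2)$. Here $p_{w,\mu}/p_0=1+wg_\mu$, where $g_\mu(x)=e^{\mu x-\mu^2/2}-1$. The model is analytic and $\Delta\asymp w$, so $\lambda_2=1/2$ and $m_2=1$. Full data ABC with any of the three distances can recover $B_{21}$ whenever $N/\sqrt n\to\infty$.

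\begin{theorem}[Failure of Finitely Many Averages]\label{th:summary}
In \eqref{eq:contam}, let $T=(T_1,\dots,T_J)$ have components in $L^2_0$. Suppose that $\bm\eta_n=n^{-1/2}\sum_iT(y_i)$ converges in total variation to a nonsingular normal law. Let $\tilde B_n$ be any measurable function of $\bm\eta_n$ and of randomness independent of $\bm y$. Then, for every $C>1$,
\[
\limsup_{n\to\infty}\Prob\big(C^{-1}\le\tilde B_n/B_{21}\le C\big)<1.
\]
\end{theorem}

The proof is in Appendix F. The hypothesis holds for the first $J$ sample moments, after centring, by Prokhorov's total variation central limit theorem \citep[see][]{bally}, since a sum of $J$ copies of $T$ has a density. The conclusion applies to every tolerance, budget and post-processing method based on these summaries.

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A3), overlap and singularity do not prevent full data ABC from recovering Bayes factors between compatible models. For analytic models with different learning coefficients, the cost is the reciprocal of the smaller prior mass of an $n^{-1/2}$-neighbourhood of the truth. The contamination example shows that the full empirical distribution can give an accuracy that finitely many sample moments cannot.

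The results have several limits. They concern i.i.d.\ data, and (A1) excludes the Wasserstein distance for typical continuous multivariate data. Outside condition (L), we do not claim accuracy for tolerances that decrease arbitrarily fast. For separated models we show only that both posterior probabilities vanish. The lower bound in Theorem~\ref{th:cost} is specific to Algorithm~\ref{alg} with a deterministic tolerance. Adaptive samplers may reach the same ABC posterior more cheaply, and Theorem~\ref{th:main}(ii) applies to that posterior however it is sampled.

\section*{Appendix A: Gaussian Balls with Random Centres}

Subtracting a constant from $\Psi$ does not change $\D$, so from now on $\int\Psi\,dP_0=0$. Let $G$ be the Gaussian limit in (A1), with law $\gamma$. For $\ell\in E^*$ and $g\in L^2_0$, put
\[
g_\ell=\ell\circ\Psi,\qquad Sg=\int g\Psi\,dP_0,\qquad \sigma=\sup_{\|\ell\|\le1}|g_\ell|.
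\]
Then $\ell(Sg)=\langle g,g_\ell\rangle$. The bounded operator $S$ is injective. Otherwise $\D$ would not distinguish the normalised measures $g_+P_0$ and $g_-P_0$ for some $g\ne0$. Hence the functions $g_\ell$ are dense in $L^2_0$.

The map $g_\ell\mapsto\ell$ extends to a linear isometry $g\mapsto W_g$ from $L^2_0$ into $L^2(\gamma)$. We use three standard facts \citep{bogachev}.
\begin{itemize}
\item The law of $G+Sg$ has $\gamma$-density $\Lambda_g=\exp(W_g-|g|^2/2)$, and $W_g(G+Sg)=W_g(G)+|g|^2$ almost surely.
\item The support $E_0$ of $\gamma$ is the closure of the range of $S$.
\item The measure $\gamma$ is log-concave.
\end{itemize}
Let $f_r(x)=\Prob(\|G-x\|\le r)$. For $x\in E_0$, the function $r\mapsto f_r(x)$ is positive and log-concave on $(0,\infty)$, hence continuous. Define
\[
\Lambda_g^r(x)=\frac{f_r(x-Sg)}{f_r(x)}=\frac1{f_r(x)}\int_{\|z-x\|\le r}\Lambda_g(z)\,\gamma(dz).
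\]
When no argument is shown, $\Lambda_g$ and $\Lambda_g^r$ are evaluated at $G$.

If $g=g_\ell+h$, then $\Lambda_g/\Lambda_h$ is a constant multiple of $e^\ell$. Also $|\ell(z)-\ell(x)|\le r\|\ell\|$ on the ball. Therefore
\begin{equation}\label{eq:split}
\big|\log(\Lambda_g^r/\Lambda_g)-\log(\Lambda_h^r/\Lambda_h)\big|\le r\|\ell\|.
\end{equation}

\begin{lemma}\label{lem:gauss}
For all $r,\rho>0$, $g\in L^2_0$ and $\ell\in E^*$:
\begin{enumerate}
\item[(a)] $\E\Lambda_g^r\le1$.
\item[(b)] $\E|\Lambda_g^r-\Lambda_g|\le4|g-g_\ell|+2r\|\ell\|$.
\item[(c)] $\E[\ind\{\|G\|\le\rho\}\Lambda_g^r]\le\exp\{-(\|Sg\|-\rho-r)_+^2/(2\sigma^2)\}$. The same bound with $r=0$ holds for $\Lambda_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $A\subset\R^d$ be a symmetric convex body, and let $\phi$ be the standard normal density on $\R^d$. Put $F(x)=\int_A\phi(x-u)\,du$. By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave, so $F$ is log-concave. On the other hand,
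\[
F(x)/\phi(x)=\int_A\exp(x\cdot u-u\cdot u/2)\,du
\]
is log-convex. Thus both $F$ and $\phi/F$ are even and log-concave. The first is integrable and the second is bounded. By Pr\'ekopa's theorem again,
\[
b\longmapsto\int F(x-b)\,\frac{\phi(x)}{F(x)}\,dx
\]
is even and log-concave. Its maximum is therefore its value at $b=0$, which is one.

Now choose $\ell_i\in E^*$ with $\|x\|=\sup_i|\ell_i(x)|$, and replace the norm by the seminorm $\max_{i\le m}|\ell_i|$. Take an orthonormal basis $(h_j)$ of the span of $g_{\ell_1},\dots,g_{\ell_m}$. In the coordinates $x_j=W_{h_j}(G)$ and $b_j=\langle g,h_j\rangle$, the finite-dimensional result gives (a) for this seminorm. As $m\to\infty$, the probabilities of the seminorm balls decrease to those of the norm balls. Since $f_r(G)>0$ almost surely, Fatou's lemma proves (a).

(b) Put $h=g-g_\ell$. The left side is at most $2$ by (a), so assume $|h|\le1$. For $s\ge1$, Jensen's inequality on the ball and (a) give
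\[
\E(\Lambda_h^r)^s\le e^{(s^2-s)|h|^2/2}\,\E\Lambda_{sh}^r\le e^{s^2|h|^2/2}.
\]
For $h\ne0$, take $s=1/|h|$ to obtain
\[
\E(\log\Lambda_h^r)_+\le s^{-1}\log\{1+\E(\Lambda_h^r)^s\}\le|h|\log(1+\sqrt e)\le|h|.
\]
The final bound is trivial for $h=0$. Also $\E(-\log\Lambda_h)_+\le|h|/\sqrt{2\pi}+|h|^2/2\le|h|$. By \eqref{eq:split},
\begin{equation}\label{eq:logplus}
\E\{\log(\Lambda_g^r/\Lambda_g)\}_+\le2|h|+r\|\ell\|,
\end{equation}
and the same bound holds for $-g$.

Next, $\Lambda_g^r(G+Sg)=1/\Lambda_{-g}^r(G)$ and $\Lambda_g(G+Sg)=1/\Lambda_{-g}(G)$. A change of measure gives
\[
\E(\Lambda_g-\Lambda_g^r)_+=\E(1-\Lambda_{-g}/\Lambda_{-g}^r)_+\le\E\{\log(\Lambda_{-g}^r/\Lambda_{-g})\}_+.
\]
By (a), $\E|\Lambda_g^r-\Lambda_g|\le2\E(\Lambda_g-\Lambda_g^r)_+$. Now apply \eqref{eq:logplus}.

(c) Choose $\ell$ with $\|\ell\|=1$ and $\ell(Sg)=\|Sg\|$. For $s\ge0$ and $\|z\|\le\rho+r$,
\[
\Lambda_g(z)=\Lambda_{g-sg_\ell}(z)\,e^{s\ell(z)-s\|Sg\|+s^2|g_\ell|^2/2}
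\le\Lambda_{g-sg_\ell}(z)\,e^{-s(\|Sg\|-\rho-r)+s^2\sigma^2/2}.
\]
Average over the ball centred at $G$, apply (a) to $g-sg_\ell$, and optimise over $s$. For $\Lambda_g$, take $z=G$ instead.
\end{proof}

In a Hilbert space there is also a bound that is uniform in the radius. The monotonicity step in its proof follows an idea of \citet{efron}.

\begin{lemma}\label{lem:max}
Let $E$ be a Hilbert space, and put $X_h=\sup_{r>0}|\log(\Lambda_h^r/\Lambda_h)|$. Then $\E e^{sX_h}\le4e^{s^2|h|^2}$ for all $h\in L^2_0$ and $s\ge1$.
\end{lemma}

\begin{proof}
Diagonalise the covariance of $G$, with positive eigenvalues $\beta_i$. By truncation and Fatou's lemma, it suffices to work in $\R^d$ with the ellipsoids $A_r=\{u:\sum_i\beta_iu_i^2\le r^2\}$. The centre $x$ is standard normal, and the shift $b$ has Euclidean norm at most $|h|$.

Let $F_r(x)=\int_{A_r}\phi(x-u)\,du$ and $\psi_r=\log(F_r/\phi)$. By the proof of Lemma~\ref{lem:gauss}(a), the Hessian of $\psi_r$ lies between $0$ and the identity. The logarithmic ratio equals $\psi_r(x-b)-\psi_r(x)$, so its absolute value is at most $|b\cdot\nabla\psi_r(x)|+|h|^2/2$.

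For $U\sim N(x,I)$, conditioning on the absolute values of the coordinates gives
\[
\partial_i\psi_r(x)=\E(U_i\mid U\in A_r)=\operatorname{sign}(x_i)\,c_i(r),
\]
where
\[
c_i(r)=\E\{|U_i|\tanh(|x_i||U_i|)\mid U\in A_r\}.
\]
The function $c_i$ depends on $x$ only through $(|x_j|)_j$.

Let $H_i$ be the distribution function of $\sum_{j\ne i}\beta_jU_j^2$. It is log-concave by Pr\'ekopa's theorem. Conditioning on $A_r$ reweights the law of $|U_i|$ by $H_i(r^2-\beta_iU_i^2)$. These conditional laws therefore increase with $r$ in the likelihood ratio order. Hence $c_i$ is nondecreasing, with limits $0$ and $|x_i|$ at $r=0$ and $r=\infty$.

Given $(|x_j|)_j$, we can thus write $c_i(r)=|x_i|\Prob(\tau_i\le r)$, with auxiliary variables $\tau_i$ independent of the signs of $x$. Then
\[
\sup_r|b\cdot\nabla\psi_r(x)|\le\E_\tau\sup_r\Big|\sum_{i:\tau_i\le r}b_ix_i\Big|.
\]
Given the absolute values and the $\tau_i$, the sums on the right are partial sums of independent symmetric variables. The inequalities of Jensen and L\'evy give
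\[
\E\exp\{s\sup_r|b\cdot\nabla\psi_r(x)|\}\le2\E e^{s|b\cdot x|}\le4e^{s^2|h|^2/2}.
\]
Multiplying by $e^{s|h|^2/2}$ proves the lemma.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{th:main}}

Put $Y_n=n^{-1/2}\sum_i\Psi(y_i)$ and $Z_n=n^{-1/2}\sum_i\Psi(z_i)$. A simulation is accepted when $\|Z_n-Y_n\|\le r$. Under $P_t^n$, the mean of $Z_n$ has norm $u_n(t)=\sqrt n\,\Delta(t)$. Almost surely $a_0(r)>0$ for all $r>0$, because $Y_n$ lies in the support of its own law.

\paragraph{Step 1: Distant parameters.}
By (A1) and Markov's inequality, for every $p$ and for some $\rho_0\ge1$,
\begin{align}
P_t^n(\|Z_n\|\le\rho)&\le C_p\,u_n(t)^{-p}&&\text{if }u_n(t)\ge2\rho,\label{eq:far}\\
P_t^n(\|Z_n\|\le\rho)&\ge1/2&&\text{if }u_n(t)\le\rho/2\text{ and }\rho\ge\rho_0.\label{eq:near}
\end{align}
Fix $p>\kappa$, and let $J_k(\rho)=\int P_t^n(\|Z_n\|\le\rho)\,\pi_k(dt)$. Sum \eqref{eq:far} over the shells $2^i\rho<u_n\le2^{i+1}\rho$, $i\ge1$, and use (A3). Together with \eqref{eq:near}, this gives, for compatible models,
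\begin{equation}\label{eq:J}
J_k(\rho)\asymp V_k(\rho/\sqrt n)\qquad\text{uniformly in $n$ and }\rho\ge\rho_0.
\end{equation}

\paragraph{Step 2: Nearby parameters.}
Let $u_n(t_n)$ be bounded. By (A2), along a subsequence $u_n(t_n)\to u$ and
\[
\sqrt n(\sqrt{p_{t_n}}-\sqrt{p_0})\to\tfrac12g\sqrt{p_0}\quad\text{in }L^2(\nu),
\]
where $g=us$ for some $s\in\Sc$. We apply Lemma 3.10.11 and Theorem 3.10.12 of \citet{vw} to the class $\{g_\ell:\|\ell\|\le1\}$. By (A1), this class is $P_0$-Donsker and has bounded second moments under $P_{t_n}$. These results give:
\begin{itemize}
\item $\log L_{t_n}=n^{-1/2}\sum_ig(y_i)-|g|^2/2+o_{\Prob}(1)$ under $P_0^n$, and $P_{t_n}^n$ is contiguous to $P_0^n$;
\item $Z_n$ converges in law to $G+Sg$ under $P_{t_n}^n$;
\item $\sqrt n\int\Psi\,dP_{t_n}\to Sg$, so that $\|Sg\|=u$.
\end{itemize}
In particular, $(Y_n,L_{t_n})$ converges in law to $(G,\Lambda_g)$. Since $\E L_{t_n}\le1=\E\Lambda_g$, the variables $L_{t_n}$ are uniformly integrable.

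If $x_n\to x\in E_0$, then $P_{t_n}^n(\|Z_n-x_n\|\le r)\to f_r(x-Sg)$. The convergence is locally uniform in $r>0$, since the functions are monotone and the limit is continuous. In a Skorokhod representation we therefore have, almost surely,
\begin{equation}\label{eq:local}
Y_n\to G,\quad L_{t_n}\to\Lambda_g,\quad a_0(r)\to f_r(G),\quad a_{t_n}(r)/a_0(r)\to\Lambda_g^r,
\end{equation}
locally uniformly in $r>0$.

\paragraph{Step 3: The exact evidence.}
We have $\E[\ind\{\|Y_n\|\le\rho\}\bar L_k]\le J_k(\rho)$. By \eqref{eq:J}, (A3) and tightness of $Y_n$, the ratio $\bar L_k/v_{k,n}$ is bounded in probability.

For the lower bound, suppose that $\bar L_k<cv_{k,n}/2$. Then $L_t<c$ on at least half of the prior mass of $\{u_n\le1\}$. Markov's inequality and Step 2 give
\[
\limsup_n\Prob(\bar L_k<cv_{k,n}/2)\le2\sup_{s\in\Sc,\ 0\le u\le1}\Prob(\Lambda_{us}\le c).
\]
The right side tends to zero with $c$, because $\Sc$ is bounded. This proves (i).

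\paragraph{Step 4: Comparison of the two likelihoods.}
Let $I\subset(0,1]$ be a compact interval, possibly a single point. For $\rho,\tau>0$, put
\begin{align*}
\omega_n&=\ind\{\|Y_n\|\le\rho,\ a_0(\min I)\ge\tau\},\\
e_n(t)&=\E\Big[\omega_n\sup_{r\in I}|a_t(r)/a_0(r)-L_t|\Big],\\
e_I(g)&=\E\Big[\ind\{\|G\|\le\rho\}\sup_{r\in I}|\Lambda_g^r-\Lambda_g|\Big].
\end{align*}
The integrand in $e_n(t)$ is at most $1/\tau+L_t$. By \eqref{eq:local} and uniform integrability, $\limsup_ne_n(t_n)\le e_I(g)$ along each subsequence of Step 2.

Divide the parameters into the shells $\{u_n\le1\}$, numbered $i=0$, and $\{2^{i-1}<u_n\le2^i\}$ for $i\ge1$. For a compatible model, shell $i$ has prior mass at most $2^{\kappa i}v_{k,n}$. The limits $g$ arising from this shell belong to the compact set
\[
\mathcal G_i=\{us:s\in\Sc,\ 0\le u\le2^i,\ \|S(us)\|\ge2^{i-1}\ind\{i\ge1\}\}.
\]
We always have $e_n(t)\le1+1/\tau$. When $2^{i-1}\ge2(\rho+1)$, inequality \eqref{eq:far} improves this on shell $i$ to $(1+1/\tau)C_p2^{-p(i-1)}$. As $p>\kappa$, the reverse Fatou lemma applies to the sum over shells, and
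\[
\limsup_n\frac1{v_{k,n}}\int e_n(t)\,\pi_k(dt)\le\Sigma_\rho(I):=\sum_{i\ge0}2^{\kappa i}\sup_{g\in\mathcal G_i}e_I(g).
\]
A supremum over an empty set is read as zero.

The bound does not depend on $\tau$. Write
\[
R_k(r)=\int|a_t(r)/a_0(r)-L_t|\,\pi_k(dt).
\]
Apply Markov's inequality and let $\tau\downarrow0$, using $f_{\min I}(G)>0$. This yields
\begin{equation}\label{eq:master}
\limsup_n\Prob\Big(\sup_{r\in I}R_k(r)>\eta v_{k,n}\Big)\le\Prob(\|G\|\ge\rho)+\Sigma_\rho(I)/\eta.
\end{equation}

Take $I=\{r\}$. The functions $g_\ell$ are dense and $\mathcal G_i$ is compact, so by Lemma~\ref{lem:gauss}(b) each term of $\Sigma_\rho(\{r\})$ tends to zero with $r$. By Lemma~\ref{lem:gauss}(c), term $i\ge1$ is at most
\[
2^{\kappa i+1}\exp\{-(2^{i-1}-\rho-1)_+^2/(2\sigma^2)\},
\]
which is summable and free of $r$. Hence $\Sigma_\rho(\{r\})\to0$. Letting $\rho\to\infty$ in \eqref{eq:master} and using (i), we obtain
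\begin{equation}\label{eq:R}
\lim_{r\downarrow0}\limsup_n\Prob\{R_k(r)>\eta\bar L_k\}=0.
\end{equation}

\paragraph{Step 5: Conclusion.}
The ratio $R_k(r)/\bar L_k$ bounds $|\bar a_k(r)/\{a_0(r)\bar L_k\}-1|$. It also bounds the total variation distance between the two posteriors within $M_k$. The factor $a_0(r)$ is common to all models, so \eqref{eq:main} follows.

For a separated model $M_i$ and fixed $r$, inequality \eqref{eq:far} shows that $\bar L_i$ and $R_i(r)$ are $O_{\Prob}(n^{-p/2})$. For a compatible model, (A3) gives $v_{k,n}\ge cn^{-\kappa/2}$. Separated models are therefore negligible in both posteriors, which completes (ii).

Given $\bm y$, the count $N_k$ is binomial with mean $N\pi(M_k)\bar a_k(r)$. On $\{R_k(r)\le\bar L_k/2\}$, this mean is at least $N\pi(M_k)a_0(r)\bar L_k/2$. For fixed $r$, the latter tends to infinity in probability. Chebyshev's inequality gives the first claim in (iii), and a diagonal choice of $r=r_n\downarrow0$ gives the second. \qed

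\section*{Appendix C: Proofs of Theorems \ref{th:analytic} and \ref{th:cost}}

The following lemma is related to the standard form of the log-likelihood ratio in \citet{watanabe}. We give a direct proof.

\begin{lemma}\label{lem:compact}
Let $F$ be a real-analytic map from a neighbourhood of a compact set $\Theta\subset\R^d$ to a Banach space. Then $\{F(\bm\theta)/\|F(\bm\theta)\|:\bm\theta\in\Theta,\ F(\bm\theta)\ne0\}$ is relatively compact.
\end{lemma}

\begin{proof}
Take $\bm\theta_i\in\Theta$ with $F(\bm\theta_i)\ne0$. After passing to a subsequence and translating, $\bm\theta_i\to0$. Write $F(\bm\theta)=\sum_\alpha c_\alpha\bm\theta^\alpha$ on $[-b,b]^d$, with $\sum_\alpha\|c_\alpha\|b^{|\alpha|}<\infty$. We may assume that all $\bm\theta_i$ lie in this cube.

The ring of convergent real power series is Noetherian and local, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the series $\ell\circ F$, where $\ell$ ranges over the dual space. Finitely many of these series generate $\mathcal I$. Thus every $f\in\mathcal I$ satisfies $|f|\le C_f\|F\|$ on some neighbourhood of $0$.

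Let $\mathcal X$ consist of the series $f=\sum_\alpha f_\alpha\bm\theta^\alpha$ in $\mathcal I$ with finite norm $\sum_\alpha|f_\alpha|b^{|\alpha|}$. By Krull's intersection theorem, $\mathcal I=\bigcap_j(\mathcal I+\mathfrak m^j)$. Membership in $\mathcal I+\mathfrak m^j$ is a linear condition on finitely many coefficients, so $\mathcal X$ is a Banach space. The functionals $f\mapsto f(\bm\theta_i)/\|F(\bm\theta_i)\|$ are continuous and pointwise bounded on $\mathcal X$. The uniform boundedness principle gives
\[
\frac{|\ell(F(\bm\theta_i))|}{\|F(\bm\theta_i)\|}\le C\sum_\alpha|\ell(c_\alpha)|b^{|\alpha|}\qquad\text{for all $i$ and $\ell$}.
\]
Take the supremum over unit functionals that vanish on the span of $\{c_\alpha:|\alpha|\le j\}$. By the Hahn--Banach theorem, each normalised vector is within $C\sum_{|\alpha|>j}\|c_\alpha\|b^{|\alpha|}$ of this finite-dimensional space. The bound tends to zero as $j\to\infty$, so the sequence is totally bounded.
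\end{proof}

\begin{proof}[Proof of Theorem \ref{th:analytic}]
It suffices to treat one model. Apply Lemma~\ref{lem:compact} to $F(\bm\theta)=p_{\bm\theta}/p_0-1$. The closure $\Sc'$ of its normalised values is a compact subset of the unit sphere of $L^2_0$. If $\Sc'$ is empty, the model is the point null and all claims are immediate. Otherwise, since $S$ is injective, $\|Ss\|$ is bounded away from zero on $\Sc'$. Therefore
\begin{equation}\label{eq:equiv}
\Delta(\bm\theta)=\|SF(\bm\theta)\|\asymp|F(\bm\theta)|\qquad\text{on }\Theta_k.
\end{equation}

The set $\Sc=\{s/\|Ss\|:s\in\Sc'\}$ is compact, and $F=\Delta s$ for some $s\in\Sc$. For $x\ge-1$, we have $|\sqrt{1+x}-1-x/2|\le\min(|x|,x^2)$. The squared remainder in (A2) is thus at most $\Delta^2\int s^2\min(1,\Delta^2s^2)\,dP_0$. This is $o(\Delta^2)$ uniformly over the compact set $\Sc$, which proves (A2).

If $F$ has no zero in $\Theta_k$, the model is separated, by \eqref{eq:equiv} and compactness. Otherwise $|F|^2$ is a nonnegative real-analytic function with a zero in $\Theta_k$. By resolution of singularities, the volume of $\{\bm\theta\in\Theta_k:|F|^2\le\delta^2\}$ is of order $\delta^{2\lambda}\{\log(1/\delta)\}^{m-1}$ for a rational $\lambda$ and a positive integer $m$ \citep[Theorem 7.1]{watanabe}. We take $(\lambda,m)=(0,1)$ when the zero set has positive volume. By \eqref{eq:equiv}, this proves \eqref{eq:volume} with exponents that do not depend on $\D$. Assumption (A3) follows.
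\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}]
The stated condition is equivalent to $Nv_{2,n}\to\infty$. Since $v_{2,n}=o(v_{1,n})$, it is sufficient by Theorem~\ref{th:main}(iii).

Conversely, suppose that $\hat B_{21}/B_{21}\to1$ in probability with tolerances $r_n/\sqrt n$. Then $\Prob(N_k=0)\to0$ for $k=1,2$. As $\pi(M_k)<1$, there is a constant $c$ with
\[
\Prob(N_k=0\mid\bm y)\ge\exp\{-cN\bar a_k(r_n)\}.
\]
So $N\bar a_k(r_n)\to\infty$ in probability. By Chebyshev's inequality, $B_{21}^{r_n}/B_{21}\to1$ in probability.

Suppose that $Nv_{2,n}$ is bounded along a subsequence, and work along it. We have $\bar a_2(r_n)\le J_2(r_n+\|Y_n\|)$. If $r_n$ had a bounded subsequence, \eqref{eq:J} would make $N\bar a_2(r_n)$ bounded in probability along it. Hence $r_n\to\infty$.

With probability tending to one, $\|Y_n\|\le r_n/2$, and then $J_k(r_n/2)\le\bar a_k(r_n)\le J_k(2r_n)$. Put $b_n=V_2(r_n/\sqrt n)/V_1(r_n/\sqrt n)$. By \eqref{eq:J} and (A3), there is a constant $C$ such that the event
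\[
A_n=\Big\{C^{-1}b_n\bar L_1\le\bar L_2\le Cb_n\bar L_1,\ \prod_ip_0(y_i)>0\Big\}
\]
has probability tending to one. We show that this is impossible.

Fix $\rho\ge\rho_0$. By Fubini's theorem,
\[
\E[\bar L_k\ind\{A_n,\ \|Y_n\|\le\rho\}]=\int P_t^n(\bm z\in A_n,\ \|Z_n\|\le\rho)\,\pi_k(dt).
\]
This is at most $J_k(\rho)$. By the contiguity in Step 2 of Appendix B, $P_t^n(A_n)\to1$ uniformly over $u_n(t)\le\rho/2$. By \eqref{eq:near}, the integral is then at least $V_k(\rho/(2\sqrt n))/4$ for large $n$. Consequently, for each $\rho\ge\rho_0$ and all large $n$,
\[
V_2(\rho/\sqrt n)/V_1(\rho/\sqrt n)\asymp b_n,
\]
with constants independent of $\rho$. Compare $\rho$ with $\rho_0$, use \eqref{eq:volume}, and let $n\to\infty$. It follows that $(\rho/\rho_0)^{2(\lambda_2-\lambda_1)}$ is bounded in $\rho$, which contradicts $\lambda_2>\lambda_1$.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{th:percentile}}

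We first show that, for compatible models and every $\eta>0$,
\begin{equation}\label{eq:uniform}
\lim_{r_2\downarrow0}\ \sup_{0<r_1<r_2}\ \limsup_n\Prob\Big(\sup_{r_1\le r\le r_2}R_k(r)>\eta v_{k,n}\Big)=0.
\end{equation}

\paragraph{Case (H).}
Fix $\rho$ and $0<\delta\le1$. By compactness there is $C_\delta$ such that each $s\in\Sc$ is within $\delta$ of some $g_\ell$ with $\|\ell\|\le C_\delta$. Take $r_2\le1$ with $r_2C_\delta\le\delta$, and let $I=[r_1,r_2]$. By \eqref{eq:split}, for each $g\in\mathcal G_i$ there is $h$ with $|h|\le2^i\delta$ and
\[
\sup_{r\in I}|\log(\Lambda_g^r/\Lambda_g)|\le2^i\delta+X_h.
\]
For conjugate exponents $b,b'>1$, H\"older's inequality gives
\[
e_I(g)\le\big\|\ind\{\|G\|\le\rho\}\Lambda_g\big\|_{L^b}\ \big\|\exp(2^i\delta+X_h)-1\big\|_{L^{b'}}.
\]

We have $\Lambda_g^b=e^{(b^2-b)|g|^2/2}\Lambda_{bg}$ and $|g|\le2^i\max_{\Sc}|s|$. By Lemma~\ref{lem:gauss}(c), we can fix $b$ close enough to one that the first factor is at most $Ce^{-c4^i}$. Here $c,C>0$ do not depend on $i$ or $\delta$.

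By Lemma~\ref{lem:max}, the second factor is at most $4\exp(2^i\delta+b'4^i\delta^2)$. The same lemma with $s=1/|h|$ gives $\E e^{X_h/|h|}\le4e$ for $0<|h|\le1$. So, for fixed $i$, the second factor tends to zero with $\delta$, uniformly on $\mathcal G_i$. Once $b'\delta^2\le c/2$, dominated convergence applies to the sum defining $\Sigma_\rho(I)$. Hence $\sup_{r_1}\Sigma_\rho([r_1,r_2])\to0$ as $r_2\to0$, and \eqref{eq:master} gives \eqref{eq:uniform}.

\paragraph{Case (L).}
The ratio $a_t(r)/a_0(r)$ is the $P_0^n$-average of $L_t(\bm z)$ over the acceptance region. Hence, for $r\le r_2\le1$,
\[
|a_t(r)/a_0(r)-L_t|\le L_t\{e^{Cr_2u_n(t)}-1\}\le r_2L_te^{Cu_n(t)}.
\]
Apply Hoeffding's inequality to a unit functional that attains the norm of the mean of $Z_n$. This gives $\E[\ind\{\|Y_n\|\le\rho\}L_t]\le\exp\{-c(u_n(t)-\rho)_+^2\}$. Summing over shells,
\[
\E\Big[\ind\{\|Y_n\|\le\rho\}\sup_{0<r\le r_2}R_k(r)\Big]\le C_\rho r_2v_{k,n}.
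\]
This proves \eqref{eq:uniform}. Together with Theorem~\ref{th:main}(i), it also proves the last claim of the theorem.

\paragraph{The percentile rule.}
Let $\hat r/\sqrt n$ be the selected tolerance, and put $A(r)=\sum_i\pi(M_i)\bar a_i(r)$. Fix $\delta>0$. By Step 5 of Appendix B and \eqref{eq:R}, there is a constant $C$ such that, for each sufficiently small $r$,
\[
\liminf_n\Prob\big\{C^{-1}\le A(r)/(a_0(r)v_n^*)\le C\big\}\ge1-\delta.
\]
Also $a_0(r)$ converges in law to $f_r(G)$. This limit is positive. It tends to zero with $r$, because $\gamma$ has no atoms when $P_0$ is not a point mass.

Fix a small $r_2$. For all sufficiently small $q$, the event $\{A(r_2)\ge2qv_n^*\}$ has limiting probability at least $1-2\delta$. For each such $q$, choose $r_1<r_2$ so that the same is true of $\{A(r_1)\le qv_n^*/2\}$. Since $Nv_n^*\to\infty$, Chebyshev's inequality gives $\liminf_n\Prob(r_1\le\hat r\le r_2)\ge1-4\delta$.

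Let $N_k(r)$ be the count at tolerance $r/\sqrt n$. Given $\bm y$, the process $N_k(r)/\{N\pi(M_k)\bar a_k(r)\}$ is the ratio of an empirical distribution function to its mean. It is therefore a reverse martingale in $r$. By Doob's inequality, its maximal deviation from one over $r\ge r_1$ exceeds $\eta$ with conditional probability at most $\{\eta^2N\pi(M_k)\bar a_k(r_1)\}^{-1}$. On $\{R_k(r_1)\le\bar L_k/2\}$, this bound tends to zero in probability. The same holds for $M_j$. Combine these facts with \eqref{eq:uniform} and Theorem~\ref{th:main}(i), and let $r_2$ and $\delta$ tend to zero. \qed

\paragraph{Verification of (L) on $[0,1]$.}
Under the conditions stated after Theorem~\ref{th:percentile}, apply Lemma~\ref{lem:compact} in $C^1[0,1]$ to $F=\log(p_{\bm\theta}/p_0)$. The inclusion of $C^1[0,1]$ in $L^2(P_0)$ is continuous and injective, so $\|F\|_{C^1}\le C\|F\|_{L^2(P_0)}$. Since $F$ is uniformly bounded, the right side is at most $C'|e^F-1|$. By \eqref{eq:equiv}, this is at most $C''\Delta(\bm\theta)$. Kantorovich duality now gives (L).

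\section*{Appendix E: Proof of Theorem \ref{th:misleading}}

Take any sequences of priors and of radii $r_n\ge r_0$. Pass to a subsequence with $r_n\to r\in[r_0,\infty]$. If $r=\infty$, then $a_0(r_n)\to1$ in probability. Since $B_{21}^{r_n}\le1/a_0(r_n)$, the probability in question tends to zero.

If $r<\infty$, put $\omega_n=\ind\{\|Y_n\|\le\rho,\ a_0(r_n)\ge\tau\}$. We claim that
\[
\limsup_n\sup_t\E[\omega_na_t(r_n)/a_0(r_n)]\le1.
\]
Along sequences with $u_n(t_n)\to\infty$, the expectation tends to zero by \eqref{eq:far}. Along sequences with $u_n(t_n)$ bounded, the claim follows from \eqref{eq:local}, the bound $1/\tau$ on the integrand, and Lemma~\ref{lem:gauss}(a). None of these facts uses (A3).

Integrating over the prior and applying Markov's inequality gives
\[
\limsup_n\Prob(B_{21}^{r_n}\ge1/\alpha)\le\alpha+\Prob(\|G\|\ge\rho)+\Prob\{f_r(G)\le\tau\}.
\]
Let $\rho\to\infty$ and $\tau\to0$. \qed

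\section*{Appendix F: Proof of Theorem \ref{th:summary}}

Write $\mathbb G_ng=n^{-1/2}\sum_ig(y_i)$ for $g\in L^2_0$. For an interval $I\subset[1,2]$ of length $|I|>0$, put $\bar g_I=|I|^{-1}\int_Ig_\mu\,d\mu$. The closed span of these averages contains the linearly independent functions $g_\mu$. We can therefore choose $I$ so that $\bar g_I=c\cdot T+h$, where $c\in\R^J$ and $h\ne0$ is orthogonal to $T_1,\dots,T_J$.

Restrict the integral defining $B_{21}$ to $\mu\in I$ and $w\le n^{-1/2}$. For $n\ge4$ we have $wg_\mu\ge-1/2$ there, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sqrt n\,B_{21}\ge|I|\exp\Big\{\tfrac12c\cdot\bm\eta_n+\tfrac12\mathbb G_nh-\frac1{n|I|}\sum_i\int_Ig_\mu(y_i)^2\,d\mu\Big\}.
\end{equation}
The last term in the exponent converges to a constant.

Suppose that $\Prob(C^{-1}\le\tilde B_n/B_{21}\le C)\to1$ along a subsequence. By Theorem~\ref{th:main}(i), $\sqrt n\,B_{21}$ is bounded in probability. So, for some $C_1$, the event
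\[
A_n=\{\sqrt n\,\tilde B_n\le C_1,\ \|\bm\eta_n\|\le C_1\}
\]
eventually has probability at least $1/2$. By \eqref{eq:jensen}, $\Prob(A_n,\ \mathbb G_nh\ge C_2)\to0$ for some $C_2$. Put $\beta_n(\bm\eta_n)=\Prob(A_n\mid\bm y)$, which is a function of $\bm\eta_n$ alone, and $\chi(x)=\min\{1,(x-C_2)_+\}$. Then
\begin{equation}\label{eq:contra}
\E\beta_n(\bm\eta_n)\ge1/2,\qquad\E[\beta_n(\bm\eta_n)\chi(\mathbb G_nh)]\to0.
\end{equation}

Fix $0<\delta<1$. Write $\bm\eta_n=\bm\eta'+\bm\eta''$ and $\mathbb G_nh=\xi'+\xi''$, where a single prime denotes the contribution of the first $\lfloor\delta n\rfloor$ observations. Replacing $\chi(\mathbb G_nh)$ by $\chi(\xi'')$ changes the second expectation by at most $\sqrt\delta\,|h|$.

The variable $\bm\eta'$ is independent of $(\bm\eta'',\xi'')$ and converges in total variation to a nonsingular normal law. Integrating it out replaces $\beta_n(\bm\eta_n)$, up to a uniform $o(1)$ error, by a bounded function of $\bm\eta''$ whose Lipschitz constant is bounded in $n$. The pair $(\bm\eta'',\xi'')$ converges in law to a Gaussian pair with independent components. Weak convergence is uniform over uniformly bounded and uniformly Lipschitz functions, so
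\[
\E[\beta_n(\bm\eta_n)\chi(\xi'')]=\E\beta_n(\bm\eta_n)\,\E\chi(\xi'')+o(1).
\]
With $\xi$ standard normal, it follows that
\[
\liminf_n\E[\beta_n(\bm\eta_n)\chi(\mathbb G_nh)]\ge\tfrac12\E\chi\big(\sqrt{1-\delta}\,|h|\,\xi\big)-\sqrt\delta\,|h|.
\]
The right side is positive for small $\delta$, contradicting \eqref{eq:contra}. \qed

\end{document}
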